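# The Price of Bounded Updates: Approximation Ratios of Adam in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is normally run with momentum and second-moment parameters satisfying $\gamma^2<\beta$, the condition that keeps its updates bounded. We show that this condition has a cost in test loss. We study the small-learning-rate limit of stochastic Adam on logistic regression with single examples and normalized features. The second moment is shared across the layer, or is the usual coordinatewise one when the features are $\pm1$. With stabilizer $\epsilon=0$, the limit inferior of the loss is within a constant factor of the optimum on all such problems if and only if $\gamma^2>\beta$. For $\beta\ge0.9$, the best factor is then exactly $\log(1/\beta)/\log(\gamma^2/\beta)$, independently of the dimension. The default $(\beta,\gamma)=(0.999,0.9)$ thus has no finite factor, while exchanging the two values gives a factor below $1.02$. We also show that no scale-invariant optimizer with exponentially fading memory has a better factor for the same growth of its updates, and that Adam has no finite factor without normalized features. The upper bounds follow from a law for how Adam reweights stochastic gradients, which does not depend on the architecture or batch size.

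## 1 Introduction

Adam (Kingma & Ba, 2015) has two adaptive hyperparameters: a momentum parameter $\gamma$ and a second-moment parameter $\beta$, often written $\beta_1$ and $\beta_2$. In practice they satisfy $\gamma^2<\beta$, and much of the convergence theory assumes at least this (Défossez et al., 2022; Zhang et al., 2022; Dereich et al., 2025). Gould & Tanaka (2024) derived a continuous-time form of the condition, showed that it bounds Adam's update, and observed exponential growth of the update when it fails. They left two questions open. How does the position of $(\beta,\gamma)$ relative to the stability boundary affect generalization? And does the unstable side offer any benefit, once the learning rate contains the growth?

We address both questions for the long-run test loss of a linear classifier on normalized features. With noisy gradients and fixed hyperparameters, Adam need not reach a minimizer, however small the learning rate (Reddi et al., 2018). We therefore ask by what factor its loss can exceed the optimum. This factor turns out to be finite precisely on the *unstable* side of the boundary.

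All results concern the limit of small learning rate with $(\beta,\gamma)$ fixed. They are organized as follows.

**Sec. 3. Implicit reweighting of gradients.** For any architecture with bounded, nondegenerate gradients, Adam's mean update is a reweighted mean gradient. In the stable region, a single gradient has bounded influence. In the unstable region, a gradient of size $r$ has influence of order at least $r^{1/\kappa}$, where $\kappa=\log(1/\beta)/\log(\gamma^2/\beta)$.

**Sec. 4. Theory of the approximation ratio.** Consider layer-wise Adam with $\epsilon=0$ on single-example logistic regression with unit-norm features. Its worst-case ratio of long-run to optimal loss is infinite when $\gamma^2\le\beta$, and finite otherwise. In the latter case it equals $\kappa$ whenever $\beta\ge0.9$. Weaker guarantees hold for softmax outputs and for mini-batch convex problems.

**Sec. 5. The price of bounded updates.** For $\beta\ge0.9$, unstable Adam makes the optimal trade-off between this ratio and the size of its updates, among scale-invariant rules with fading memory. Bounded rules of this kind, including $k$-Adam with stable stages, have infinite ratio.

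Section 6 compares these results with earlier work. Proofs are in the appendices.

## 2 Continuous-time formulation of stochastic Adam

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and use natural logarithms. The samples $\xi_0,\xi_1,\dots$ are i.i.d., and each is a single example or a mini-batch. The sample loss is $\ell(\theta,\xi)$, with gradient $g(\theta,\xi)$. The test loss is $L(\theta):=\mathbb E\,\ell(\theta,\xi)$, and $L_*:=\inf L$. Throughout, $\beta\in(0,1)$, $\gamma\in[0,1)$ and $\epsilon\ge0$.

### 2.1 Adam and its stability regions

**Definition 1 (Adam).** Partition the coordinates into blocks, and let $g_n:=g(\theta_n,\xi_n)$. On each block, Adam performs the update

$$
\theta_{n+1}=\theta_n-\eta u_n,\qquad
u_n:=\frac{M_\gamma(g_0,\dots,g_n)}{\sqrt{M_\beta(\|g_0\|^2,\dots,\|g_n\|^2)}+\epsilon},
$$

where $M_\alpha(x_0,\dots,x_n):=\frac{1-\alpha}{1-\alpha^{n+1}}\sum_{k=0}^n\alpha^kx_{n-k}$. Singleton blocks give the standard, *coordinatewise* Adam. One block per layer gives *layer-wise* Adam.

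Up to a rescaling of $\eta$ and $\epsilon$, layer-wise Adam is the coarse-grained Adam of Gould & Tanaka (2024). Second moments shared within blocks are also used in practice (Zhang et al., 2024).

We call $(\beta,\gamma)$ *stable* if $\gamma^2<\beta$, and *unstable* if $\gamma^2>\beta$. Gould & Tanaka use the sign of

$$
C(\beta,\gamma)=\frac{2(1-\gamma)}{\gamma}-\frac{1-\beta}{\beta},
$$

which agrees with $\log(\beta/\gamma^2)$ to first order as $\beta,\gamma\to1$. Every pair with $C>0$ is stable in our sense. For unstable pairs we define

$$
\chi:=\frac{2\log\gamma}{\log\beta}\in(0,1),\qquad
\kappa:=\frac1{1-\chi}=\frac{\log(1/\beta)}{\log(\gamma^2/\beta)}. \tag{1}
$$

Thus $\kappa$ is the rate at which the denominator forgets, $\frac12\log(1/\beta)$, divided by the rate at which the update can grow, $\frac12\log(\gamma^2/\beta)$. Discreteness of the moving averages also produces the slightly larger constants

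$$
\kappa':=1+\beta^{-3}(\kappa-1),\qquad \chi':=1-1/\kappa'\le\beta^{-3}\chi .
$$

### 2.2 Parameter dynamics in continuous time

**Assumption 1.** On every compact set of parameters, and uniformly in $\xi$, the gradient $g(\theta,\xi)$ is bounded and Lipschitz in $\theta$. If $\epsilon=0$, the norm of each block of $g$ is also bounded away from zero there.

For an infinite gradient history, listed with the newest entry first, Adam's update on a block is

$$
U(g_0,g_1,\dots):=\frac{(1-\gamma)\sum_{k\ge0}\gamma^kg_k}{\sqrt{(1-\beta)\sum_{k\ge0}\beta^k\|g_k\|^2}+\epsilon}. \tag{2}
$$

When $\eta$ is small, the parameters barely move within the memory of these averages. This leads to the *Adam flow*

$$
\dot\theta=-\bar u(\theta),\qquad \bar u(\theta):=\mathbb E\,U\big(g(\theta,\xi_0),g(\theta,\xi_1),\dots\big), \tag{3}
$$

where $\bar u$ is, up to sign, the Adam vector field of Dereich & Jentzen (2024). Unlike the equation of Gould & Tanaka, this limit retains the effect of gradient noise.

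**Proposition 1 (Appendix A).** *Under Assumption 1, the flow (3) has a unique maximal solution from $\theta_0$, defined on an interval $[0,t_{\max})$. For every $T<t_{\max}$,*

$$
\max_{n\le T/\eta}\|\theta_n-\theta(n\eta)\|\to0\quad\text{in probability as }\eta\to0 .
$$

Times $t$ below always lie in $[0,t_{\max})$, and $\liminf_t$ refers to $t\uparrow t_{\max}$.

## 3 Implicit reweighting of gradients

We first describe what Adam averages in place of the gradient. The description uses no convexity and holds for every batch size.

**Theorem 1 (Appendix B).** *Under Assumption 1, fix $\theta$ and a block, and let $g$ be the stochastic gradient of that block, with $\|g\|\le G$. There is a positive nonincreasing function $w$, depending on the law of $\|g\|$, such that on this block*

$$
\bar u(\theta)=\mathbb E\big[w(\|g\|)\,g\big],\qquad w(G)\ge\frac1{G+\epsilon}.
$$

*(a) If $(\beta,\gamma)$ is stable, then for all $r>0$,*

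$$
r\,w(r)\le\frac{1-\gamma}{\sqrt{1-\beta}\,(1-\gamma/\sqrt\beta)}.
$$

*(b) If $(\beta,\gamma)$ is unstable, then for all $r>0$ and $0<s\le1$,*

$$
1\le\frac{w(sr)}{w(r)}\le\min\big\{\beta^{-1/2}s^{-\chi},\ s^{-\chi'}\big\}. \tag{4}
$$

In the language of robust statistics, $r\,w(r)$ plays the role of an influence function (Hampel, 1974). Part (a) says that stable Adam treats a large gradient as an outlier, even when it comes from a confidently misclassified example.

Part (b) has a simple interpretation. A gradient that is larger by a factor $1/s$ occupies the denominator for about $2\log(1/s)/\log(1/\beta)$ additional steps. After that delay, the momentum still holds a fraction $s^\chi$ of it, which is then applied. The growing update of the unstable region is this late delivery of the gradient.

The bounds in (4) depend neither on the noise distribution nor on $\epsilon$. This has direct consequences for standard Adam on an arbitrary network.

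**Corollary 1 (Appendix B).** *Consider unstable coordinatewise Adam under Assumption 1, at any $\theta$.*

*(a) If $|g_j|\le G$ and $|\partial_jL|>\chi'G$, then $\bar u_j$ has the sign of $\partial_jL$.*

*(b) Suppose the loss is softmax cross-entropy and a class has its own output bias. Let $p$ be the frequency of the class, and $q$ its mean predicted probability. The flow increases this bias whenever $q<(\sqrt\beta\,p/\kappa)^\kappa$.*

## 4 Theory of the approximation ratio

We now convert the reweighting law into guarantees on the test loss, first for two classes (Section 4.1) and then more generally (Section 4.2).

### 4.1 The exact ratio for logistic regression

**Definition 2 (Approximation ratio).** A *normalized logistic problem* has single examples $\xi=(x,y)\in\mathbb R^d\times\{\pm1\}$ and loss $\ell(\theta,\xi)=\log(1+e^{-y\langle\theta,x\rangle})$, in one of two settings:

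- $\|x\|=1$, and Adam is layer-wise, so that $\theta$ is one block;
- $x\in\{\pm1\}^d$, and Adam is coordinatewise.

The *approximation ratio* of the Adam flow with $\epsilon=0$ is

$$
\mathcal R(\beta,\gamma):=\sup\ \frac{\liminf_tL(\theta(t))}{L_*},
$$

where the supremum is over all dimensions, all initial points, and all normalized logistic problems with $L_*>0$.

These problems satisfy Assumption 1. We assume no margin condition, no bound on the optimal weights, and no model for the labels. For unstable pairs, set

$$
\hat\kappa:=\kappa\ \text{ if }\beta\ge0.9,\qquad \hat\kappa:=\kappa'\ \text{ otherwise}.
$$

**Theorem 2 (Appendices C and D).**

*(a) Let $(\beta,\gamma)$ be unstable and $\epsilon\ge0$. On any normalized logistic problem, for every $\theta^*$ and $T>0$, there is a time $t\le T$ with*

$$
L(\theta(t))\le\hat\kappa\,L(\theta^*)+\frac{(1+\epsilon)\,\|\theta_0-\hat\kappa\theta^*\|^2}{2T}. \tag{5}
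$$

*Hence $\liminf_tL(\theta(t))\le\hat\kappa L_*$, and every rest point of the flow has loss at most $\hat\kappa L_*$.*

*(b) If $\gamma^2\le\beta$, then $\mathcal R(\beta,\gamma)=\infty$. If $\gamma^2>\beta$, then $\kappa\le\mathcal R(\beta,\gamma)\le\hat\kappa$. In particular, for $\beta\ge0.9$,*

$$
\mathcal R(\beta,\gamma)=
\begin{cases}
\dfrac{\log(1/\beta)}{\log(\gamma^2/\beta)}, & \gamma^2>\beta,\\[2mm]
\infty, & \gamma^2\le\beta .
\end{cases}
$$

For example, the ratio is infinite at $(\beta,\gamma)=(0.999,0.9)$ and at $(0.95,0.95)$. It is about $1.64$ at $(0.95,0.99)$, and about $1.019$ at $(0.9,0.999)$.

Proposition 1 transfers (5) to the discrete algorithm. For any $\delta>0$, with probability tending to one as $\eta\to0$, some iterate with $n\le T/\eta$ satisfies (5) up to an additional error $\delta$.

The weight $w$ changes with $\theta$, so we cannot treat the flow as gradient descent on a fixed surrogate loss. Instead we track the distance to the *inflated* comparator $\hat\kappa\theta^*$, using an inequality that holds for every weight allowed by (4). Write $\phi(z):=\log(1+e^z)$ and $\sigma:=\phi'$.

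**Lemma 1 (Appendix C).** *Let $(\beta,\gamma)$ be unstable, let $z,z^*\in\mathbb R$, and put $s=\sigma(z)$. If $s\le f\le\min\{\beta^{-1/2}s^{1/\kappa},\,s^{1/\kappa'}\}$, then*

$$
f\cdot(z-\hat\kappa z^*)\ge\phi(z)-\hat\kappa\,\phi(z^*).
$$

For $f=s$ and $\hat\kappa=1$, this is the convexity inequality that underlies the analysis of gradient descent. The lemma says that raising the derivative of the loss to the power $1/\kappa$ costs only a factor $\kappa$ in the loss.

### 4.2 Softmax outputs, mini-batches and convex losses

**Theorem 3 (Appendix C).** *Consider softmax regression with any number of classes, single examples and unit-norm features. If $(\beta,\gamma)$ is unstable, then for every $\epsilon\ge0$ the layer-wise Adam flow satisfies*

$$
\liminf_tL(\theta(t))\le2^{\chi'/2}\,\hat\kappa\,L_* .
$$

The factor does not depend on the number of classes, and it tends to $1$ as $\gamma\to1$ with $\beta$ fixed. The theorem also applies to a deep network whose features are normalized to unit length before a softmax head trained in this way. At any rest point, the network's loss is within this factor of the best head on the same features.

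Without normalization, or with mini-batches, a guarantee remains, but it involves the distance to the comparator.

**Theorem 4 (Appendix C).** *Let $\ell$ be nonnegative and convex in $\theta$, with $\|g\|\le G$, and let Assumption 1 hold. Consider unstable Adam with a single block. For every $\theta^*$ and $T>0$, with $D:=\|\theta_0-\theta^*\|$, there is a time $t\le T$ with*

$$
L(\theta(t))\le L(\theta^*)+\Delta+\frac{(G+\epsilon)D^2}{2T},\qquad
\Delta:=\min\Big\{\beta^{-1/2}(GD)^\chi\,\mathbb E\big[\ell(\theta^*,\xi)^{1-\chi}\big],\ \chi'GD\Big\}.
$$

*For logistic regression with $\|x\|\le1$, batches of $B$ examples and $\epsilon>0$, taking instead $D:=\|\theta_0-\kappa\theta^*\|$, there is a time $t\le T$ with*

$$
L(\theta(t))\le\big(\kappa+3\beta^{-1/2}(BD)^\chi\big)L(\theta^*)+\frac{(1+\epsilon)D^2}{2T}.
$$

By Jensen's inequality, $\Delta\le\beta^{-1/2}(GD)^\chi L(\theta^*)^{1-\chi}$. Theorem 5(b) below shows that the exponent of $D$ cannot be lowered.

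## 5 The price of bounded updates

Could another optimizer combine a finite ratio with bounded updates? A natural candidate is the $k$-Adam of Gould & Tanaka (2024), which applies Adam's normalization $k$ times in succession. For instance, one could pass the output of unstable Adam through a stable second stage. We show that this fails, for a reason that is already present in one dimension.

### 5.1 Scale-invariant rules with fading memory

**Definition 3 (Gain exponent).** Let $U$ be a measurable real function of scalar histories $x=(x_0,x_1,\dots)$, with $U(cx)=U(x)$ for $c>0$. We say that $U$ is a *fading-memory rule with gain exponent* $\nu\ge0$ if there is $K\ge1$ such that, whenever $1\le|x_j|\le R$ for all $j$:

1. $|U(x)|\le KR^\nu$;
2. $U(x)\le-1/K$ if $x_j=-1$ for all $j<K\log(2R)$.

The flow of $U$ is defined by (3).

The first condition bounds the update in terms of the dynamic range of the gradients, and $\nu=0$ means bounded updates. The second says that the rule returns to steps of ordinary size within $O(\log 2R)$ steps of a large gradient.

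**Lemma 2 (Appendix D).** *Let $\epsilon=0$. Adam has gain exponent $1/\kappa$ if $\gamma^2>\beta$, and has every positive gain exponent if $\gamma^2\le\beta$. For $k\ge2$, $k$-Adam has gain exponent $0$ whenever all its stages after the first are stable.*

### 5.2 An optimal trade-off

**Theorem 5 (Appendix D).** *Let $U$ be a fading-memory rule with gain exponent $\nu$, and set $1/0:=\infty$.*

*(a) For every $\rho<1/\nu$, there is a one-dimensional normalized logistic problem on which every solution of the flow of $U$ from $\theta_0=0$ eventually satisfies $L(\theta(t))\ge\rho L_*$.*

*(b) There is $c>0$ with the following property. For every $D\ge1$, there is a one-dimensional logistic problem with $|x|\le1$ and $L(0)=\log2$, on which every solution from $\theta_0=D$ satisfies*

$$
L(\theta(t))\ge\frac{c\,D^{1-\nu}}{\log(2D)}\quad\text{for all }t.
$$

By part (a), a rule with gain exponent $\nu$ has ratio at least $1/\nu$. By Theorem 2, Adam attains this value for every $\nu\in(0,1)$: take $\beta\ge0.9$ and $\gamma=\beta^{(1-\nu)/2}$. The unstable region therefore traces out the optimal trade-off between update size and accuracy.

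Part (b) identifies a role for normalization. Adam always has a gain exponent below $1$. If the condition $\|x\|=1$ in Definition 2 is relaxed to $\|x\|\le1$, its ratio is therefore infinite for every $(\beta,\gamma)$.

## 6 Related work

**Stability of Adam.** Gould & Tanaka (2024) bound Adam's update in terms of $C(\beta,\gamma)$, and find experimentally that larger $C$ gives a faster early decrease of the test loss. Our results concern the level that the loss reaches at small learning rates. There, in the worst case, the preference is reversed.

**Bias under gradient noise.** Reddi et al. (2018) give counterexamples to convergence for $\gamma<\sqrt\beta$, using a rare large gradient that opposes a frequent small one. Our lower bounds build on this construction. Heilman & Mohanty (2026) and Zhang et al. (2026) give further counterexamples, and the latter cover every fixed pair $(\beta,\gamma)$. On the positive side, Zhang et al. (2022) prove convergence to a neighbourhood of stationarity for stable pairs with $\beta$ close enough to $1$, depending on the problem. Dereich et al. (2025) bound the bias of stable Adam on strongly convex problems, with problem-dependent constants. Theorem 2 instead fixes the hyperparameters and determines the worst case over all problems in the class.

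**Large momentum and delayed normalization.** Guo et al. (2021) and Li et al. (2023) obtain convergence by taking $\gamma$ close to $1$, so the idea that momentum suppresses the bias is known. Their bounds depend on the range of the adaptive step size or on $1/\epsilon$, and $\gamma$ is tuned to the target accuracy. Our factors hold at fixed $\gamma$ and do not depend on $\epsilon$. Delaying the second moment by one step removes the bias (Savarese et al., 2021). That rule has gain exponent $1$, in agreement with Theorem 5.

**Rare classes and robust regression.** Kar (2026) shows that adaptive optimizers underestimate rare tokens, the effect exploited in Theorem 5(a). Corollary 1(b) gives a threshold below which unstable Adam raises the output bias of such a token. The bias caused by downweighting misclassified points in logistic regression is classical (Copas, 1988), as is the use of a squared distance to prove relative loss bounds (Cesa-Bianchi et al., 1996). We are not aware of an earlier distribution-free bound of the form (4), or of an exact approximation ratio for Adam.

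## 7 Discussion

The boundary $\beta=\gamma^2$ separates two incompatible guarantees. On one side, Adam's updates are bounded for all gradients. On the other, its flow comes within a constant factor of the optimal loss on every normalized logistic problem. For $\beta\ge0.9$, that factor is the forgetting rate divided by the growth rate of the update, so the exponent measured by Gould & Tanaka also determines worst-case accuracy.

**Limitations and future work.** The learning rate required by Proposition 1 depends on the problem and may be very small. Our results therefore do not conflict with the divergence observed in the unstable region at ordinary learning rates. The upper bounds control the best loss, the limit inferior and rest points, and we do not prove that the flow converges. The lower bounds use $\epsilon=0$, although each Adam example persists for sufficiently small $\epsilon>0$ by continuity. The trajectory in Theorem 5(a) passes through the optimum, so early stopping would help on that example.

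The exact ratio is proved for two classes, single examples and $\beta\ge0.9$. For coordinatewise Adam with general real features we have only Theorem 1 and Corollary 1. Loss guarantees in that setting, and at practical learning rates, remain open.

## References

- N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 1996.
- J. Copas. Binary regression models for contaminated data. *J. Royal Statist. Soc. B* 50, 1988.
- A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.
- S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.
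- R. Gould and H. Tanaka. Continuous-time analysis of adaptive optimization and normalization. arXiv:2411.05746, 2024.
- Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
- F. Hampel. The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69, 1974.
- S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
- D. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.
- H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
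- P. Savarese, D. McAllester, S. Babu and M. Maire. Domain-independent dominance of adaptive methods. *CVPR*, 2021.
- Yushun Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. arXiv:2208.09632, 2022.
- Yushun Zhang et al. Adam-mini: use fewer learning rates to gain more. arXiv:2406.16793, 2024.
- Yiheng Zhang et al. Anon: tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

## A Deriving the continuous-time limit

*Proof of Proposition 1.* This is a standard averaging argument (Kushner & Yin, 2003). Extend $(\xi_n)$ to negative indices, and let

$$
U_n(\theta):=U\big(g(\theta,\xi_n),g(\theta,\xi_{n-1}),\dots\big).
$$

The square root in (2) is a weighted $\ell^2$ norm of the history, and the denominator is locally bounded below by Assumption 1. Hence the $U_n$ are bounded and Lipschitz on every ball, with deterministic constants. The same holds for $\bar u=\mathbb EU_n$, which gives existence and uniqueness.

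Let $\mathcal K$ be a closed ball containing all points within distance $1$ of $\theta([0,T])$, and let $\zeta$ be the first $n$ with $\theta_n\notin\mathcal K$. Constants $c$ below do not depend on $\eta$.

For $n<\zeta$ we have $\|u_n\|\le c$, since the $M_\alpha$ are convex combinations. Thus $\|\theta_{n-k}-\theta_n\|\le c\eta k$. Replacing each $\theta_{n-k}$ by $\theta_n$ changes the numerator and denominator of $u_n$ by $O(\eta)$. Passing to infinite sums changes them by $O(\alpha^n)$, where $\alpha=\max\{\gamma,\sqrt\beta\}$. Therefore

$$
\|u_n-U_n(\theta_n)\|\le c(\eta+\alpha^n).
$$

Let $E_\eta:=\max_{n\le T/\eta}\big\|\eta\sum_{j<n}(U_j-\bar u)(\theta(j\eta))\big\|$. Split the sum into runs of length $m$, and freeze $\theta$ on each run. This gives

$$
\mathbb EE_\eta\le T\sup_{\theta\in\mathcal K}\mathbb E\Big\|\frac1m\sum_{j<m}U_j(\theta)-\bar u(\theta)\Big\|+cm\eta .
$$

For each $\theta$, the expectation on the right tends to zero as $m\to\infty$, by the mean ergodic theorem. The common Lipschitz bound makes this uniform on $\mathcal K$. Hence $\mathbb EE_\eta\to0$ as $\eta\to0$.

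For $n\le\min\{\zeta,T/\eta\}$, the error $e_n:=\|\theta_n-\theta(n\eta)\|$ satisfies

$$
e_n\le c\eta\sum_{j<n}e_j+E_\eta+c\eta.
$$

Grönwall's inequality gives $e_n\le c(E_\eta+\eta)$. When this bound is below $1$, it also forces $\zeta>T/\eta$. ∎

## B Deriving the reweighting law

*Proof of Theorem 1.* Write $a=1-\gamma$, $b=1-\beta$ and $\psi(y)=1/(\sqrt y+\epsilon)$. Let $N_0,N_1,\dots$ be independent copies of $\|g\|$, and set

$$
v:=b\sum_{j\ge0}\beta^jN_j^2,\qquad
A_k:=b\sum_{j<k}\beta^jN_j^2+b\sum_{j\ge k}\beta^{j+1}N_j^2 .
$$

Then $A_k$ has the law of the second moment in (2) with its $k$th term deleted. With this coupling,

$$
\beta v\le A_k\le v\quad\text{for all }k. \tag{6}
$$

By Assumption 1, $\psi(\beta v)$ is bounded by a deterministic constant. This justifies the exchanges of sums, expectations and derivatives below.

Conditioning on $g_k$ in the $k$th term of (2) gives $\bar u=\mathbb E[w(\|g\|)g]$, where

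$$
w(r):=a\sum_{k\ge0}\gamma^k\,\mathbb E\,\psi(A_k+b\beta^kr^2).
$$

This function is positive and nonincreasing. Since $A_k+b\beta^kG^2\le G^2$, we have $w(G)\ge1/(G+\epsilon)$. Since $r\,\psi(A_k+b\beta^kr^2)\le(b\beta^k)^{-1/2}$, summing a geometric series proves (a).

**First bound in (4).** Choose the integer $j\ge0$ with $\beta^{j+1}<s^2\le\beta^j$. Then $\gamma^j=\beta^{j\chi/2}\ge s^\chi$. By (6),

$$
A_{k+j}+b\beta^{k+j}r^2\le\beta^{-1}\big(A_k+b\beta^ks^2r^2\big).
$$

Also $\psi(y/\beta)\ge\sqrt\beta\,\psi(y)$. Dropping the first $j$ terms of $w(r)$ therefore gives

$$
w(r)\ge\gamma^j\sqrt\beta\,w(sr)\ge\sqrt\beta\,s^\chi\,w(sr).
$$

**Second bound in (4).** For $y=A+Z$, put $d(y)=\sqrt y(\sqrt y+\epsilon)^2$ and

$$
P(A,Z):=-2Z\psi'(y)=\frac Z{d(y)},\qquad
Q(A,Z):=\psi(y)-P(A,Z)=\frac{A+\epsilon\sqrt y}{d(y)} .
$$

Let $Z_\tau=b\beta^\tau r^2$ for real $\tau\ge0$. Then

$$
-rw'(r)=a\sum_k\gamma^k\,\mathbb EP(A_k,Z_k),\qquad
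w(r)+rw'(r)=a\sum_k\gamma^k\,\mathbb EQ(A_k,Z_k). \tag{7}
$$

We compare these sums with integrals of $P_\tau:=P(\beta v,Z_\tau)$ and $Q_\tau:=Q(\beta v,Z_\tau)$. With $h=\frac12\log(1/\beta)$, we have $\gamma^\tau=e^{-\chi h\tau}$ and $\partial_\tau\psi(\beta v+Z_\tau)=hP_\tau$. Integrating by parts and dropping the negative boundary term gives

$$
\int_0^\infty\gamma^\tau P_\tau\,d\tau\le\chi\int_0^\infty\gamma^\tau(P_\tau+Q_\tau)\,d\tau .
$$

Equivalently, $\int\gamma^\tau P_\tau\,d\tau\le(\kappa-1)\int\gamma^\tau Q_\tau\,d\tau$.

For $\tau\in[k,k+1]$, we have $Z_\tau\le Z_k\le Z_\tau/\beta$. By (6), $A_k+Z_k$ lies between $\beta v+Z_\tau$ and $(\beta v+Z_\tau)/\beta$. The function $d$ is increasing, with $d(y/\beta)\le\beta^{-3/2}d(y)$. Hence

$$
P(A_k,Z_k)\le\beta^{-1}P_\tau,\qquad Q(A_k,Z_k)\ge\beta^{3/2}Q_\tau .
$$

Moreover $\gamma^\tau\le\gamma^k\le\beta^{-1/2}\gamma^\tau$, because $\gamma>\sqrt\beta$. Combining these estimates,

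$$
\sum_k\gamma^kP(A_k,Z_k)\le\beta^{-3}(\kappa-1)\sum_k\gamma^kQ(A_k,Z_k).
$$

By (7), $-rw'\le(\kappa'-1)(w+rw')$, that is, $-rw'\le\chi'w$. Integrating from $sr$ to $r$ gives $w(sr)/w(r)\le s^{-\chi'}$. ∎

*Proof of Corollary 1.* Let $W=w(|g_j|)/w(G)\ge1$, so that $\bar u_j=w(G)\,\mathbb E[Wg_j]$. Concavity gives

$$
s^{1-\chi'}-s\le\chi'\qquad(0\le s\le1). \tag{8}
$$

By (4) and (8), $(W-1)|g_j|\le\chi'G$. Hence $|\bar u_j/w(G)-\partial_jL|\le\chi'G$, which proves (a).

For (b), we have $g_j=\hat q-\hat p$ and $G=1$. Here $\hat q$ and $\hat p$ are the batch averages of the predicted probability and of the class indicator. If $g_j\le0$, then $Wg_j\le\hat q-\hat p$. If $g_j>0$, then (4), concavity and $\hat q\le1$ give

$$
Wg_j\le\beta^{-1/2}(\hat q-\hat p)^{1/\kappa}\le\beta^{-1/2}\big(\hat q^{1/\kappa}-\hat p/\kappa\big).
$$

In both cases $Wg_j\le\beta^{-1/2}\hat q^{1/\kappa}-\hat p/\kappa$. By Jensen's inequality, $\mathbb E[Wg_j]\le\beta^{-1/2}q^{1/\kappa}-p/\kappa$, which is negative under the stated condition. ∎

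## C Upper bounds on the loss

*Proof of Lemma 1.* Note that $0<s\le f<1$. Let $H$ be the binary entropy, and define the cross-entropy

$$
X:=f\log\frac1s+(1-f)\log\frac1{1-s}=\phi(z)-fz .
$$

Gibbs' inequality gives $H(f)\le\phi(z^*)-fz^*$. It therefore suffices to prove $X\le\hat\kappa H(f)$.

Put $\lambda=\log(1/s)$ and $\mu=\log(1/f)$. The upper bounds on $f$ read

$$
\lambda\le\kappa'\mu,\qquad \lambda\le\kappa\mu+\tfrac\kappa2\log(1/\beta). \tag{9}
$$

Using $\log\frac1{1-f}\ge f$ and $\log\frac{1-s}{1-f}\ge f-s$, we obtain

$$
\begin{aligned}
\hat\kappa H(f)-X&=(1-f)\Big[(\hat\kappa-1)\log\tfrac1{1-f}+\log\tfrac{1-s}{1-f}\Big]-f(\lambda-\hat\kappa\mu)\\
&\ge f\Big[(1-f)(\hat\kappa-s/f)-(\lambda-\hat\kappa\mu)\Big].
\end{aligned} \tag{10}
$$

This is nonnegative if $\lambda\le\hat\kappa\mu$. By (9), that settles the case $\hat\kappa=\kappa'$.

It remains to treat $\beta\ge0.9$, $\hat\kappa=\kappa$ and $\lambda>\kappa\mu$. Let $m=\min\{(\kappa-1)\mu,\ \kappa\}$. Both $\beta^{-3}-1$ and $\frac12\log(1/\beta)$ are below $0.38$, so (9) gives

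$$
\lambda-\kappa\mu\le0.38\,m .
$$

On the other hand, $s/f=e^{\mu-\lambda}\le e^{-(\kappa-1)\mu}$. Set $c_0=1-1/e$, so that $1-e^{-y}\ge c_0\min\{y,1\}$ for $y\ge0$. Then

$$
(1-f)(\kappa-s/f)\ge c_0\min\{\mu,1\}\Big(\kappa-1+c_0\min\{(\kappa-1)\mu,1\}\Big).
$$

If $\mu\le1$, the right side is at least $c_0(\kappa-1)\mu\ge c_0^2m$. If $\mu>1$, it is at least $c_0^2\big(\kappa-1+\min\{(\kappa-1)\mu,1\}\big)\ge c_0^2m$. Since $c_0^2>0.39$, the right side of (10) is nonnegative. ∎

The three upper bounds share their final step.

**Lemma 3.** *Fix a point $\theta^\circ$, a level $\Lambda$ and a constant $c>0$, and let $D=\|\theta_0-\theta^\circ\|$. Suppose that*

$$
\langle\bar u(\theta),\theta-\theta^\circ\rangle\ge(L(\theta)-\Lambda)/c
$$

*whenever $\|\theta-\theta^\circ\|\le D$ and $L(\theta)>\Lambda$. Then for every $T>0$ there is a time $t\le T$ with $L(\theta(t))\le\Lambda+cD^2/(2T)$.*

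*Proof.* Suppose not. For $t\le T$, whenever the trajectory lies in the ball of radius $D$ about $\theta^\circ$,

$$
\frac d{dt}\,\tfrac12\|\theta-\theta^\circ\|^2<-\frac{D^2}{2T}.
$$

The trajectory therefore stays in this ball, so $t_{\max}>T$. Integrating over $[0,T]$ gives $\|\theta(T)-\theta^\circ\|^2<0$, a contradiction. ∎

*Proof of Theorem 2(a).* Let $z=-y\langle\theta,x\rangle$, $z^*=-y\langle\theta^*,x\rangle$ and $s=\sigma(z)$, so that $g=-syx$. In both settings of Definition 2, every block of $g$ has norm $s$. All blocks thus share one function $w$, and $\bar u=\mathbb E[w(s)g]$.

By (4), the number $f=s\,w(s)/w(1)$ satisfies the hypothesis of Lemma 1. Therefore

$$
\langle\bar u,\theta-\hat\kappa\theta^*\rangle
=w(1)\,\mathbb E\big[f\cdot(z-\hat\kappa z^*)\big]
\ge w(1)\big(L(\theta)-\hat\kappa L(\theta^*)\big).
$$

Since $w(1)\ge1/(1+\epsilon)$, Lemma 3 with $\theta^\circ=\hat\kappa\theta^*$ gives (5).

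We may restart the flow at any time, with any $\theta^*$ and any $T$. This gives $\liminf_tL\le\hat\kappa L_*$. A rest point is a constant trajectory, so it obeys the same bound. ∎

*Proof of Theorem 3.* Here $\theta$ is a matrix and the logits are $o=\theta x$. With $q=\operatorname{softmax}(o)$, the gradient is $g=(q-e_y)x^\top$. Define

$$
z=\log\sum_{j\ne y}e^{o_j-o_y},\qquad s=1-q_y=\sigma(z),
$$

and define $o^*,z^*$ in the same way from $\theta^*$. Then $\ell=\phi(z)$, and $\|g\|=sr$ for some $r\in[1,\sqrt2]$.

Let $S\ge0$ be the entropy of the distribution $(q_j/s)_{j\ne y}$. Direct computation and Gibbs' inequality give, respectively,

$$
\langle q-e_y,o\rangle=s(z-S),\qquad \langle q-e_y,o^*\rangle\le s(z^*-S).
$$

Since $\hat\kappa\ge1$, it follows that $\langle g,\theta-\hat\kappa\theta^*\rangle\ge s(z-\hat\kappa z^*)$.

Apply Lemma 1 with $f=s\,w(sr)/w(r)$, and then use $1\le w(r)/w(\sqrt2)\le2^{\chi'/2}$. This gives

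$$
w(\|g\|)\langle g,\theta-\hat\kappa\theta^*\rangle
\ge w(r)\big(\phi(z)-\hat\kappa\phi(z^*)\big)
\ge w(\sqrt2)\big(\phi(z)-2^{\chi'/2}\hat\kappa\,\phi(z^*)\big).
$$

Take expectations and conclude by Lemma 3 as before, using $w(\sqrt2)\ge1/(\sqrt2+\epsilon)$. ∎

*Proof of Theorem 4.* Let $\|\theta-\theta^*\|\le D$. Write $\ell=\ell(\theta,\xi)$, $\ell^*=\ell(\theta^*,\xi)$, $I=\langle g,\theta-\theta^*\rangle$ and $W=w(\|g\|)/w(G)\ge1$. Convexity gives $I\ge\ell-\ell^*$.

If $I\ge0$, then $WI\ge\ell-\ell^*$. If $I<0$, then $|I|\le\ell^*$ and $\|g\|/G\ge|I|/(GD)$. In this case (4) and (8) give

$$
(W-1)|I|\le\min\big\{\beta^{-1/2}(GD)^\chi(\ell^*)^{1-\chi},\ \chi'GD\big\}.
$$

Hence $\langle\bar u,\theta-\theta^*\rangle\ge w(G)\big(L(\theta)-L(\theta^*)-\Delta\big)$, and Lemma 3 proves the first claim.

For the second claim we use the comparator $\kappa\theta^*$, together with

$$
\phi(\kappa z)\le\kappa\phi(z),\qquad \phi(\kappa z)^{1/\kappa}\le3\phi(z).
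$$

The first inequality follows from $1+e^{\kappa z}\le(1+e^z)^\kappa$. For the second, if $z\le0$, then $\phi(\kappa z)^{1/\kappa}\le e^z\le\phi(z)/\log2$. If $z>0$, then $\phi(z)\ge\log2$, and so $(\kappa\phi(z))^{1/\kappa}\le e^{1/e}\phi(z)/\log2$. Both constants are below $3$.

Thus $L(\kappa\theta^*)\le\kappa L(\theta^*)$. For a batch average of $B$ losses, subadditivity of $y\mapsto y^{1/\kappa}$ gives $\ell(\kappa\theta^*,\xi)^{1/\kappa}\le3B^\chi\,\ell(\theta^*,\xi)$. Substitute these bounds into the first claim with $G=1$. ∎

## D Lower bounds on the loss

*Proof of Lemma 2.* Write $a=1-\gamma$ and $b=1-\beta$, and let $1\le|x_j|\le R$ for all $j$.

**Size of the update.** The denominator of (2) is at least $\max\{1,\sqrt{b\beta^j}\,|x_j|\}$ for every $j$. Splitting the numerator at $J=\lceil2\log R/\log(1/\beta)\rceil$ gives

$$
|U(x)|\le\frac a{\sqrt b}\sum_{j<J}\Big(\frac\gamma{\sqrt\beta}\Big)^j+\gamma^JR .
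$$

This is $O(R^{1-\chi})$ if $\gamma^2>\beta$, and $O(\log2R)$ otherwise. For a stable stage and any bounded input, with the convention $0/0=0$, the output is bounded by the constant $ab^{-1/2}\sum_j(\gamma/\sqrt\beta)^j$. This proves condition 1 in all cases.

**Fading memory.** Suppose the input of one stage is bounded in absolute value by $M\ge1$, and lies in $[-c_1,-1/c_1]$ at all lags below $\tau$, where $c_1\ge1$. Choose an integer $m\ge1$ of size $O(\log2M)$ such that

$$
\gamma^m(M+1)\le\frac1{2c_1},\qquad \beta^mM^2\le1.
$$

At every lag up to $\tau-m$, the numerator then lies in $[-c_1-1,-1/(2c_1)]$, and the squared denominator lies in $[b/c_1^2,\,c_1^2+1]$. The output at these lags therefore lies in $[-c_2,-1/c_2]$, where $c_2$ does not depend on $M$.

The input and output of the first stage are bounded by $R$. The outputs of later, stable stages are bounded by constants. Applying the previous paragraph once per stage uses $O(\log2R)$ lags in total, which proves condition 2. ∎

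*Proof of Theorem 5.* For $R\ge1$, set

$$
\tau=\lceil K\log(2R)\rceil,\qquad p=\frac1{4K^2\tau R^\nu}.
$$

Suppose that, up to a positive scale factor, the gradient equals $-1$ with probability $1-p$, and equals some $R'\in[1,R]$ with probability $p$. The newest $\tau$ gradients are all $-1$ with probability at least $1-p\tau$. By Definition 3,

$$
\bar u\le-\frac{1-p\tau}K+p\tau KR^\nu\le-\frac1{2K}. \tag{11}
$$

(a) Let $x=1$, with $y=-1$ with probability $p$ and $y=1$ otherwise. The frequent gradient is $-\sigma(-\theta)$ and the rare gradient is $\sigma(\theta)$, so $R'=e^\theta$. Hence (11) holds on $[0,\log R]$, and every solution from $0$ satisfies $\theta(t)\ge\min\{t/(2K),\log R\}$.

For $\theta\ge\log R$ we have $L(\theta)\ge p\log R$, while $L_*=H(p)\le p\log(e/p)$. Eventually, therefore,

$$
\frac{L(\theta(t))}{L_*}\ge\frac{\log R}{\nu\log R+\log(4eK^2\tau)} .
$$

The right side tends to $1/\nu$ as $R\to\infty$.

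(b) Take $R=4D$. Let $(x,y)=(1,-1)$ with probability $p$, and $(x,y)=(1/D,1)$ otherwise. At $\theta=D$, the frequent gradient is $-\sigma(-1)/D$ and the rare gradient is $\sigma(D)$. Thus $R'=(1+e)D\sigma(D)\in[1,R]$.

By (11), a solution starting at $D$ cannot move below $D$. Consequently $L(\theta(t))\ge pD\ge cD^{1-\nu}/\log(2D)$ for all $t$, where $c$ depends only on $K$ and $\nu$. ∎

*Proof of Theorem 2(b).* Part (a) gives $\mathcal R\le\hat\kappa$ for unstable pairs. Lemma 2 and Theorem 5(a) give $\mathcal R\ge\kappa$ for these pairs. If $\gamma^2\le\beta$, the same two results give $\mathcal R\ge1/\nu$ for every $\nu>0$, so $\mathcal R=\infty$. ∎
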